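\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cone}{cone}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Forcing the Labels of a Pool: The Query Complexity of Multiclass Linear Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Forcing the Labels of a Pool}
\institute{}
\maketitle

\begin{abstract}
A selective classifier based on agreement predicts at a pool point only when all heads consistent with the queried labels give it the same class. We ask how many labels this takes for linear heads with $C$ classes in $\R^m$, when queries are adaptive and may be placed anywhere. For two classes, the answer is known to be nearly linear in $m$.

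We show that the number of classes enters the exponent. For fixed $C$, a deterministic strategy forces all labels of any pool of $N$ points with $O(m^{C+2}\log N)$ queries, with no assumption on margins or bit lengths. Conversely, forcing even half of a pool can take $\Omega(m^{C-3})$ queries. When $C$ and $m$ both grow, a budget polynomial in $C$, $m$ and $\log N$ suffices exactly when $\min\{C,m\}$ stays bounded.

Margins remove the obstruction. Given a Lipschitz bound and one labeled center of normalized margin $\gamma$ per class, $O(Cm\log(Cm/\gamma\mu))$ queries force every point of normalized margin at least $\mu$. For small $\mu$, this is optimal among strategies that query near the data.
\end{abstract}

\section{Introduction}\label{sec:intro}

A classifier that may abstain~\cite{chow} can avoid errors altogether by predicting only where its whole version space agrees~\cite{rivest,elyaniv}. Khosravani~\cite{khosravani} applies this principle to a multiclass head on a fixed pool of embeddings, and calls a label \emph{forced} when all consistent heads share it. That paper asks how to spend a labeling budget so as to force as much of the pool as possible. Its guarantee concerns a ball-coverage proxy, so it leaves open what budget the objective itself requires.

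We address this question for linear heads $f(z)=Wz+b$ with $C$ classes on $\R^m$. If only pool points may be queried, nothing can be saved in the worst case, even for two classes in the plane~\cite{dasgupta}. We therefore allow adaptive queries at arbitrary points, known as membership queries~\cite{angluin}. For $C=2$ this is the classical point location problem, where $m^{1+o(1)}\log N$ queries suffice in expectation for a pool of $N$ points~\cite{hklm}. A head has about $Cm$ parameters, so one might expect about $Cm\log N$ queries in general.

\paragraph{Forcing without margins.}
This expectation is false. Let $Q(N,m,C)$ be the worst-case number of queries needed to force all labels. For fixed $C\ge4$ and $N\ge m^{C-3}$, we prove
\[
\Omega(m^{C-3})\ \le\ Q(N,m,C)\ \le\ O(m^{C+2}\log N).
\]
The lower bound gives pools on which $n$ queries force at most $n$ labels. For ten classes and $512$ features, the sizes used in~\cite{khosravani}, such a pool can have more than $10^{13}$ points. The upper bound shows that beyond this initial cost, the fraction of abstentions falls exponentially with the budget on every pool.

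\paragraph{Forcing with margins.}
The hard pools consist of points very close to a decision boundary. Under the Lipschitz and margin-floor assumptions of~\cite{khosravani}, with one center per class, only such points are expensive. A cutting-plane strategy forces all the others with a logarithmic number of queries per parameter.

\paragraph{Scope.}
The oracle is a noiseless linear head, so forced labels are correct. We count queries and make no claim about running time.

\paragraph{Positioning with prior work.}
Point location was developed in~\cite{mah,meiser,klm}. The closest result is that of Hopkins, Kane, Lovett and Mahajan~\cite{hklm}, whose bound is better than ours for $C=2$. These algorithms test the sign of the unknown form at points of their choice. They cannot be run on a pair of classes, since a third class may hide the comparison.

Multiclass label queries also arise as best-response queries in games. Letchford, Conitzer and Munagala~\cite{lcm} start from a point in each region and learn the separating hyperplanes pair by pair. Peng et al.~\cite{peng} and Bacchiocchi et al.~\cite{bacchiocchi} dispense with the starting points, with bounds that depend on the bit length of the head. Goldberg and Marmolejo-Coss\'io~\cite{goldberg} learn a convex partition to a given resolution when the dimension or the number of regions is constant. All these upper bounds involve a precision parameter, whereas our bound on $Q$ does not. Peng et al.\ also give an exponential lower bound when the dimension and the number of regions both grow. In our setting a class region has at most $2^{C-1}$ nonempty faces, so hiding a class at one of them cannot explain a cost of $m^{C-3}$. We instead let the weights approach a degenerate limit faster than any strategy can follow.

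\paragraph{Contributions.}
We construct, for any pool, a finite catalogue of query points that contains a short certificate for every head (Theorem~\ref{thm:catalogue}). We prove the lower bound, also for randomized strategies that may err (Theorem~\ref{thm:lower}). We turn the catalogue into a strategy (Theorem~\ref{thm:upper}), which determines the exponent of $m$ up to an additive constant (Corollary~\ref{cor:main}) and bounds certified coverage directly (Corollary~\ref{cor:coverage}). Finally, we give matching bounds under a margin floor (Theorem~\ref{thm:margin} and Proposition~\ref{prop:marginlower}).

\section{Setting, Notation, and Objectives}\label{sec:setting}

The pool is $z_1,\dots,z_N\in\R^m$, with $N,C\ge2$ and $m\ge1$. A \emph{head} has logits $f_c(z)=\ip{w_c}{z}+b_c$ for $c\in[C]$. Its label at $z$ is the smallest maximizer of $f_c(z)$, so each class region is convex. Its margins are $M_c(z):=f_c(z)-\max_{k\ne c}f_k(z)$, and its margin at $z$ is $\max_cM_c(z)$. A query at $z\in\R^m$ returns the label given by an unknown oracle head.

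\subsection{Forced Labels and the Query Objective}

\begin{definition}[Forced label]
Given a set $S$ of answered queries, let $\mathcal F(S)$ be the set of heads that reproduce all answers. The label of $z$ is \emph{forced} if all heads in $\mathcal F(S)$ label $z$ alike. \emph{Certified coverage} is the fraction of pool points with a forced label.
\end{definition}

\begin{definition}[Query complexity]
$Q(N,m,C)$ is the least $n$ such that every pool of at most $N$ points has a deterministic adaptive strategy that forces all its labels within $n$ queries, for every oracle head.
\end{definition}

The next assumption follows~\cite{khosravani}, except that we ask for a center in every class and require no margin at later queries. It is used only where stated. In those places $\mathcal F(S)$ is restricted to the heads that satisfy it.

\begin{assumption}[Lipschitz bound and margin floor]\label{ass:floor}
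Numbers $R,L,\gamma>0$ and centers $s_1,\dots,s_C$ are known. The pool points and centers have norm at most $R$. For all $c,k$, the head satisfies $\norm{w_c-w_k}\le L$ and $M_c(s_c)\ge\gamma$.
\end{assumption}

\subsection{Standard Tools}

\begin{description}
\item[Maximum-volume bases.] Given a finite spanning set of a vector space, choose from it a basis of largest absolute determinant. By Cramer's rule, every member of the set has coordinates in $[-1,1]$. This is the barycentric spanner of~\cite{ak}.
\item[Helly's theorem.] If finitely many convex sets in $\R^D$ have no common point, then some $D+1$ of them have none.
\item[Centroids.] Let $V\subset\R^D$ be a convex body with centroid $0$. Every closed halfspace containing $0$ contains at least a $1/e$ fraction of its volume~\cite{grunbaum}. Also $-v/D\in V$ for all $v\in V$ (Minkowski--Radon).
\item[Planks.] Slabs that cover a ball of radius $\rho$ have total width at least $2\rho$~\cite{bang}.
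\end{description}

\section{Certificates for Forced Labels}\label{sec:cert}

A pool point is forced once it lies in the convex hull of queried points of one class. If the head were known exactly, it would be easy to enclose the pool points of each class in such a hull. But finitely many queries reveal the head only approximately, and pool points may be arbitrarily close to its boundaries. We therefore need enclosing points that come from a list fixed in advance.

Put
\[
d:=m+1,\qquad \nu:=\min\{C,d\},\qquad \beta:=\binom{C+\nu}{\nu}.
\]
Let $X\subset\R^d$ consist of the lifted pool points $(z_i,1)$, and let $\iota$ denote the last coordinate.

\begin{theorem}[Catalogue of certificates]\label{thm:catalogue}
For every pool there is a finite set $Z\subset\R^d$ with $\ln|Z|=O(10^\nu Cd\ln(CdN))$ and the following property. Let $Y\subseteq X$, and let $h_1=\iota,h_2,\dots,h_C$ be linear forms that are positive on $Y$. Then there is $G\subseteq Z$ such that $Y\subseteq\cone(G)$, every $h_c$ is positive on $G$, and
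\[
|G|\ \le\ K:=4d^2\beta^3\binom{d+C-2}{C-2}.
\]
\end{theorem}

In the application, $Y$ is one class and $h_2,\dots,h_C$ are its logit gaps to the other classes. The ratios between these gaps may range over arbitrarily many scales on $Y$. The proof splits each point into pieces that fall into a few sets, on each of which every gap has a single scale.

For the rest of the section fix $Y\neq\emptyset$ and $h_1,\dots,h_C$, and restrict all forms to $E:=\operatorname{span}Y$. We call the indices $c\in[C]$ \emph{colors}.

\subsection{Coordinates That Suit All Gaps}

For each color $c\ge2$, choose a basis $B_c\subseteq Y$ of $E$ such that the vectors $x/h_c(x)$, $x\in B_c$, have maximum volume. Each of its coordinate forms $\varphi_p$ receives the color $c(p)=c$ and a weight $u_p>0$, equal to the value of $h_c$ at the corresponding basis point. Color $1$ has the single form $\iota$, with weight $1$. Then
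\begin{equation}\label{eq:forms}
h_c=\sum_{p:\,c(p)=c}u_p\varphi_p,\qquad u_p|\varphi_p(x)|\le h_{c(p)}(x)\quad(x\in Y).
\end{equation}
A \emph{frame} is a set $J$ of indices such that $(\varphi_p)_{p\in J}$ is a basis of $E^*$. We write $(e_p)_{p\in J}$ for the dual basis of $E$.

\begin{lemma}[Few frames suffice]\label{lem:frames}
One can assign a frame $J$ to each $x\in Y$, using at most $2\binom{d+C-2}{C-2}$ frames in total, so that
\[
\frac{|h_c(e_p)|}{u_p}\ \le\ d\,\frac{h_c(x)}{h_{c(p)}(x)}\qquad(p\in J,\ c\in[C]).
\]
\end{lemma}
\begin{proof}
Given $x$, let $J$ index a maximum-volume basis among the forms $\psi_p:=u_p\varphi_p/h_{c(p)}(x)$. If two frames have the same number of forms of each color, the ratio of their volumes does not depend on $x$. Hence one frame per vector of color counts suffices. The count of color $1$ is $0$ or $1$, and all counts sum to $\dim E\le d$. This gives the stated number.

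Every $\psi_q$ is a combination of $(\psi_p)_{p\in J}$ with coefficients in $[-1,1]$. Therefore $|\psi_q(e_p)|\le\psi_p(e_p)=u_p/h_{c(p)}(x)$. Sum over the at most $d$ indices $q$ of color $c$ and use~\eqref{eq:forms}. \qed
\end{proof}

\subsection{Grouping the Pool by Scale}

Fix a frame $J$ and a point $x$ assigned to it. A color is \emph{present} if some $p\in J$ has it.

\begin{definition}[Slack and local norm]
For colors $k,c$, let $H_{kc}$ be the maximum of $|h_c(e_p)|/u_p$ over $p\in J$ of color $k$, or $0$ if $k$ is absent. Define
\[
\sigma_{kc}(x):=\ln\frac{d\,h_c(x)}{H_{kc}\,h_k(x)},\qquad
\norm{v}_x:=\max_{p\in J}\frac{u_p|\varphi_p(v)|}{h_{c(p)}(x)}\quad(v\in E).
\]
\end{definition}

Lemma~\ref{lem:frames} gives $\sigma_{kc}(x)\in[0,\infty]$, and~\eqref{eq:forms} gives $\norm{x}_x\le1$. A large slack means that coordinates of color $k$ barely affect $h_c$. Precisely, for $p\in J$ of color $k$,
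\begin{equation}\label{eq:term}
|h_c(\varphi_p(v)e_p)|\ \le\ d\,e^{-\sigma_{kc}(x)}\,\norm{v}_x\,h_c(x).
\end{equation}

We record the small slacks in a forest $F_x$ on the colors. Its arcs are directed, but components ignore directions. Let $\theta_j:=10^j\cdot4C\ln d$.
\begin{enumerate}
\item For each absent color $c$, add one arc $(k,c)$ with $k$ present and $\sigma_{kc}(x)\le2\ln d$. Such a $k$ exists, as we see by summing~\eqref{eq:term} over $p\in J$ with $v=x$.
\item Start with $j=0$. While some arc $(k,c)$ joins two components and has $\sigma_{kc}(x)\le9\theta_j$, add it and increase $j$ by one.
\end{enumerate}
After the first step there is one component per present color, so the final $j$ is less than $\nu$. By induction, the total slack of the forest is at most $\theta_j$.

A \emph{group} consists of all points of $Y$ that share the frame, the in-degree vector of the forest, and its out-degree vector.

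\begin{lemma}[Structure of a group]\label{lem:groups}
There are at most $2\beta^2\binom{d+C-2}{C-2}$ groups. The points of a group share the final $j$ and the components of their forests. With $\Lambda:=e^{\theta_j}$, any two points $x,x'$ of the group satisfy:
\begin{enumerate}
\item[(a)] $h_k(x)/h_k(x')\le\Lambda^3\,h_c(x)/h_c(x')$ if $k,c$ lie in the same component;
\item[(b)] $e^{-\sigma_{kc}(x)}\le\Lambda^{-9}$ if they lie in different components.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix the frame. Out-degrees vanish outside the at most $\nu$ present colors and sum to less than $C$, which leaves at most $\beta$ choices. The in-degrees created in the second step form a vector of length $C$ with sum $j<\nu$. This again leaves at most $\beta$ choices, and it determines $j$.

Put $\lambda_c:=\ln(h_c(x)/h_c(x'))$. On an arc of finite slack we have $\sigma_{kc}(x)-\sigma_{kc}(x')=\lambda_c-\lambda_k$. The sum of this difference over a forest depends only on its degrees, so it is the same for $F_x$ and $F_{x'}$. Rearranging,
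\[
\sum_{F_x}\sigma(x')+\sum_{F_{x'}}\sigma(x)=\sum_{F_x}\sigma(x)+\sum_{F_{x'}}\sigma(x')\ \le\ 2\theta_j.
\]
Slacks are nonnegative, so each arc of $F_x$ has slack at most $2\theta_j$ at $x'$. By the stopping rule, it lies within a component of $F_{x'}$. By symmetry, the two forests have the same components.

Summing along the path from $k$ to $c$ in $F_x$ gives $|\lambda_c-\lambda_k|\le\sum_{F_x}\sigma(x)+\sum_{F_x}\sigma(x')\le3\theta_j$. This is (a). Part (b) is the stopping rule. \qed
\end{proof}

\subsection{Splitting Points into Balanced Pieces}

\begin{definition}[Balanced set]
A set $A\subset E$ is \emph{$\Gamma$-balanced} if $0<h_c(a)\le\Gamma h_c(a')$ for all $a,a'\in A$ and all $c$.
\end{definition}

Fix a group, and note that $\Lambda\ge d^{4C}\ge32Cd^2$. For a component $T$, let $E_T$ be the span of the $e_p$ with $c(p)\in T$. Write $x=\sum_Tx_T$ with $x_T\in E_T$, so that $\norm{x_T}_x\le1$. For $v\in E_T$ and points $x,x'$ of the group, \eqref{eq:term} and Lemma~\ref{lem:groups} give
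\begin{align}
|h_c(v)|&\le d^2\,\norm{v}_x\,h_c(x)\cdot
\begin{cases}1&\text{if }c\in T,\\ \Lambda^{-9}&\text{if }c\notin T,\end{cases}\label{eq:effect}\\
\norm{v}_{x'}&\le\Lambda^3\,\frac{h_c(x)}{h_c(x')}\,\norm{v}_x\qquad(c\in T).\label{eq:compare}
\end{align}
Applying~\eqref{eq:effect} to the other parts of $x$ yields
\begin{equation}\label{eq:own}
|h_c(x_T)-h_c(x)|\le h_c(x)/32\qquad(c\in T).
\end{equation}
By~\eqref{eq:own} and~\eqref{eq:effect}, $\norm{x_T}_x\ge1/(2d^2)\ge1/\Lambda$. Let the \emph{leading index} $p=p_T(x)$ attain this norm, and put $\alpha_T(x):=|\varphi_p(x)|>0$. Then $c(p)\in T$ and
\begin{equation}\label{eq:lead}
u_p\ \le\ h_{c(p)}(x)/\alpha_T(x)\ \le\ \Lambda u_p.
\end{equation}
Let $Y_p$ be the set of points of the group whose leading index in $T$ is $p$.

The part $x_T$ is positive for the colors in $T$, but it may be slightly negative for the others. We repair this by moving a small vector from each other component into it. Suppose $Y_p\neq\emptyset$. For each component $U\ne T$, fix a color $c_U\in U$, let $x^{pU}$ minimize $h_{c_U}(x)/\alpha_T(x)$ over $Y_p$, and set
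\[
g_{pU}:=(x^{pU})_U\big/\alpha_T(x^{pU})\ \in E_U.
\]
Minimality and~\eqref{eq:compare} give
\begin{equation}\label{eq:hub}
\norm{g_{pU}}_x\le\Lambda^3/\alpha_T(x)\qquad(x\in Y_p).
\end{equation}

\begin{definition}[Pieces]
For $x$ in the group, put $t_{TU}(x):=\Lambda^{-4}\alpha_T(x)\,g_{p_T(x)U}$ and
\[
\pi_T(x):=\frac{1}{\alpha_T(x)}\Bigl(x_T-\sum_{U\ne T}t_{UT}(x)+\sum_{U\ne T}t_{TU}(x)\Bigr).
\]
\end{definition}

The transfers cancel in pairs, so $x=\sum_T\alpha_T(x)\pi_T(x)$ is a positive combination of its pieces. By~\eqref{eq:hub}, every transfer satisfies $\norm{t_{TU}(x)}_x\le1/\Lambda$.

\begin{lemma}[Pieces are balanced]\label{lem:pieces}
For each $p\in J$, with $T$ the component of $c(p)$, the set $A_p:=\{\pi_T(x):x\in Y_p\}$ is $\Lambda^5$-balanced.
\end{lemma}
\begin{proof}
Let $x\in Y_p$ and fix a color $c$.

\smallskip\noindent\emph{Case 1: $c\in T$.}
By~\eqref{eq:effect}, the fewer than $2C$ transfers change $h_c$ by at most $2Cd^2h_c(x)/\Lambda\le h_c(x)/16$ in total. With~\eqref{eq:own}, this shows that $h_c(\pi_T(x))$ lies between $\frac12$ and $\frac32$ times $h_c(x)/\alpha_T(x)$. By Lemma~\ref{lem:groups}(a) and~\eqref{eq:lead}, the last quantity varies over $Y_p$ by a factor of at most $\Lambda^4$. So $h_c$ is positive on $A_p$ and varies by a factor of at most $3\Lambda^4\le\Lambda^5$.

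\smallskip\noindent\emph{Case 2: $c\in U$ for a component $U\ne T$.}
Put $x':=x^{pU}$ and $\tau:=\Lambda^{-4}h_c(x')/\alpha_T(x')$. The number $\tau>0$ does not depend on $x$. Write
\[
\pi_T(x)=\Lambda^{-4}g_{pU}+\sum_{U'\ne T,U}\Lambda^{-4}g_{pU'}+\frac{v}{\alpha_T(x)},
\qquad v:=x_T-\sum_{U'\ne T}t_{U'T}(x).
\]
By~\eqref{eq:own} at $x'$, the value of $h_c$ on the first term is within $\tau/32$ of $\tau$. By~\eqref{eq:hub} and~\eqref{eq:effect} at $x'$, each term of the sum contributes at most $d^2\Lambda^{-6}\tau$ in absolute value.

For the last term, $v\in E_T$ and $\norm{v}_x\le2$. Applying~\eqref{eq:compare} with the color $c(p)$, and then~\eqref{eq:lead}, gives $\norm{v}_{x'}\le2\Lambda^4\alpha_T(x)/\alpha_T(x')$. By~\eqref{eq:effect} at $x'$,
\[
\frac{|h_c(v)|}{\alpha_T(x)}\ \le\ 2d^2\Lambda^{-5}\,\frac{h_c(x')}{\alpha_T(x')}=\frac{2d^2}{\Lambda}\,\tau\ \le\ \frac{\tau}{32}.
\]
Hence $h_c(\pi_T(x))\in[\tau/2,3\tau/2]$ for all $x\in Y_p$. \qed
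\end{proof}

\subsection{Enclosing a Balanced Set}

On a balanced set, bounded precision is enough.

\begin{lemma}[Integer generators]\label{lem:enclose}
Let $A$ be finite, nonempty and $\Gamma$-balanced, with $\Gamma\ge(32Cd^2)^5$. Then $A$ lies in the cone of at most $2d\beta$ vectors on which every $h_c$ is positive. Each of them is a combination of at most $d$ members of $A$, with integer coefficients of absolute value at most $\Gamma^3$.
\end{lemma}
\begin{proof}
Rescale each $h_c$ so that its values on $A$ lie in $[1,\Gamma]$. Work in $\operatorname{span}A$, with a maximum-volume basis from $A$ declared orthonormal. Members of $A$ then have norm at most $\sqrt d$, and each $h_c$ has norm at most $\Gamma\sqrt d$.

Let $h:=(h_1,\dots,h_C)$. Its singular value decomposition splits the space orthogonally as $E_0\oplus E_1$, where $\norm{h(v)}\le\norm v/(16d)$ on $E_0$ and $\norm{h(v)}\ge\norm v/(16d)$ on $E_1$. In particular $\dim E_1\le\nu$. The polytope
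\[
\Pi_1:=\Bigl\{v\in E_1:\ h_c(v)\ge\tfrac12\text{ for all }c,\ \ \sum_ch_c(v)\le2C\Gamma\Bigr\}
\]
lies in the ball of radius $32Cd\Gamma$ and has at most $\binom{C+1}{\dim E_1}\le\beta$ vertices. Let $\Pi_0\subset E_0$ be a regular cross-polytope centered at $0$ with vertices of norm $2d$, or $\{0\}$ if $E_0$ is trivial. It contains the ball of radius $2\sqrt d$ in $E_0$, and $|h_c|\le1/8$ on it.

Put $\rho:=1/(8d\Gamma)$. If $a'$ is within $\rho$ of a member of $A$, then $\norm{a'}\le2\sqrt d$ and $h_c(a')\in[7/8,\Gamma+1/8]$. So its $E_0$-part lies in $\Pi_0$, and consequently its $E_1$-part lies in $\Pi_1$. Thus $\Pi_0+\Pi_1$ contains the $\rho$-neighborhood of $A$. This polytope has at most $2d\beta$ vertices, and $h_c\ge3/8$ at each of them.

Round the coordinates of these vertices to multiples of $1/\ell$, where $\ell:=\lceil d/\rho\rceil$. Each vertex moves by at most $\rho$, so every $h_c$ stays positive. The support function drops by at most $\rho$ in every unit direction, so the convex hull still contains $A$. Multiplying by $\ell$ gives integer coordinates bounded by $\ell(32Cd\Gamma+2d+1)\le\Gamma^3$. \qed
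\end{proof}

\begin{proof}[of Theorem~\ref{thm:catalogue}]
Apply Lemma~\ref{lem:enclose} with $\Gamma=\Lambda^5$ to the at most $d$ nonempty sets $A_p$ of each group. Let $G$ collect the resulting vectors. All $h_c$ are positive on $G$, the cone of $G$ contains every piece and hence $Y$, and $|G|\le K$ by Lemma~\ref{lem:groups}.

It remains to count the vectors that can arise as $Y$ and $h_2,\dots,h_C$ vary. These forms and the weights $u_p$ guide the choices above, but \emph{they do not appear in the formula for a piece}. A member of $G$ is determined by the following data:
\begin{itemize}
\item the ordered bases $B_2,\dots,B_C$, which fix $E$ and all $\varphi_p$ (at most $Cd$ pool points);
\item the frame, the partition of the colors, and $j$ (at most $2^{Cd}C^{C+1}$ choices);
\item the points $x^{pU}$ (at most $Cd$ pool points);
\item the component $T$, and at most $d$ pool points with at most $C$ leading indices each;
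\item at most $d$ integers of absolute value at most $e^{15\theta_\nu}$.
\end{itemize}
Let $Z$ be the set of all vectors that arise. Then $\ln|Z|=O(Cd\ln(CdN)+d\theta_\nu)$, which is within the stated bound. \qed
\end{proof}

\section{Limits of Forcing}\label{sec:lower}

The size $K$ has $C$ in the exponent of the dimension. We now show that the cost of every strategy does too. The pool consists of nonnegative polynomials with many double roots, as in the classical construction of cyclic polytopes~\cite{gale}.

\begin{theorem}[One label per query]\label{thm:lower}
Let $C,m\ge4$ and
\[
2\le N\le N_0:=\binom{\lfloor m/2\rfloor+C-4}{C-3}.
\]
There is a pool of $N$ points in $\R^m$ with the following properties.
\begin{enumerate}
\item[(a)] For every deterministic strategy with $n\le N-2$ queries, there is an oracle head for which at most $n$ pool labels are forced.
\item[(b)] A randomized strategy that, for every head, outputs all $N$ labels correctly with probability at least $2/3$ needs a budget of at least $2N/3-1$.
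\end{enumerate}
Both statements remain true under Assumption~\ref{ass:floor}, with $R=2$, $L=3$, $\gamma=1/(8C^2)$ and suitable centers.
\end{theorem}
\begin{proof}
Put $\kappa:=C-2$, $r:=\lfloor m/2\rfloor-1$, and $t_c:=c/(2\kappa)$ for $c\in[\kappa]$. Read a point of $\R^m$ as a pair $(P,y)$, where $P$ is the coefficient vector of a polynomial of degree at most $2r$ and $y\in\R$. If $m$ is odd, ignore the remaining coordinate. There are $N_0$ vectors $i\in\mathbb Z_{\ge0}^\kappa$ with sum $r$. Keep $N$ of them and define
\[
P_i(t):=\prod_{c=1}^{\kappa}(t-t_c)^{2i_c},\qquad z_i:=\bigl(P_i/\norm{P_i},\,0\bigr).
\]
For each $i$ and small $\eps>0$, define a head $f^{i,\eps}$ by
\[
f_c=-P(t_c+\eps)\ \ (c\le\kappa),\qquad f_{C-1}=0,\qquad f_C=y+\eps^{4r+1}\ell_{i,\eps}(P).
\]
Here, with $[t^{2r}]P$ the coefficient of $t^{2r}$,
\[
\ell_{i,\eps}(P):=(\kappa+1)\,[t^{2r}]P-\sum_{c=1}^\kappa\frac{P(t_c+\eps)}{P_i(t_c+\eps)}.
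\]
Since $P_i(t_c+\eps)=\Theta(\eps^{2i_c})$, the linear form $f_C-y$ has norm $O(\eps^{2r+1})$.

\smallskip\noindent\emph{Step 1: the assumption holds.}
For small $\eps$ every weight vector has norm at most $3/2$, so $L=3$ is valid. Take the centers $s_c=\bigl((t-t_c)^2-1/(8\kappa^2),\,0\bigr)$ for $c\le\kappa$, together with $s_{C-1}=(1,-1)$ and $s_C=(0,1)$. They have norm at most $2$. As $\eps\to0$ their margins tend to $1/(8\kappa^2)$, $1$ and $1$, all larger than $\gamma$.

\smallskip\noindent\emph{Step 2: a query tests at most one index.}
Fix a query $(P,y)$. The logits are rational functions of $\eps$, so the answer is constant for all small $\eps$. We claim that there is a \emph{default answer}, independent of $i$, that is returned unless the query is a positive multiple of $z_i$.

The winner among the first $C-1$ classes does not depend on $i$. Its logit is a polynomial $g(\eps)$ of degree at most $2r$, nonnegative for small $\eps>0$. It remains to compare it with class $C$.
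\begin{itemize}
\item If $g-y$ is not the zero polynomial, then $|g(\eps)-y|=\Omega(\eps^{2r})$. Its sign decides the comparison for every $i$.
\item If $g\equiv y>0$, then $P$ is the constant $-y$. So $\ell_{i,\eps}(P)>0$ and class $C$ wins for every $i$.
\item If $g\equiv y=0$, then $P(t_c+\eps)\ge0$ for all $c$. Should $P$ vanish to order less than $2i_c$ at some $t_c$, then $\ell_{i,\eps}(P)\to-\infty$ and class $C$ loses. Otherwise $P_i$ divides $P$, so $P=\lambda P_i$ with $\lambda\ge0$, and $\ell_{i,\eps}(P)=\lambda$. Thus class $C$ wins exactly when the query is a positive multiple of $z_i$.
\end{itemize}
This proves the claim. It also shows that, for small $\eps$, the head $f^{i,\eps}$ gives label $C$ to $z_i$ and label $C-1$ to the rest of the pool.

\smallskip\noindent\emph{Step 3: the adversary.}
Run a deterministic strategy on the default answers. Call $i$ \emph{untouched} if none of its $n$ queries is a positive multiple of $z_i$. At least $N-n$ indices are untouched. Choose $\eps$ small enough for these finitely many queries and for the pool. Then every $f^{i,\eps}$ with $i$ untouched produces this same run. If at least two indices are untouched, none of their pool points is forced. This proves (a).

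For (b), fix the random seed. For all small $\eps$, the output is correct for at most one untouched index, and hence for at most $n+1$ of the $N$ heads $f^{i,\eps}$. Averaging over the seed and letting $\eps\to0$, Fatou's lemma gives $2N/3\le n+1$. \qed
\end{proof}

For $C=10$ and $m=512$ we have $N_0=\binom{262}{7}>10^{13}$.

\section{Budgeted Querying via Halving and Cutting Planes}\label{sec:budget}

\subsection{Arbitrary Pools and Heads}

With a finite catalogue in hand, we can use the method of Heged\H{u}s~\cite{hegedus}: try to certify the majority labeling, and discard half of the candidates if the attempt fails.

\begin{theorem}[Forcing every label]\label{thm:upper}
With an absolute implied constant,
\[
Q(N,m,C)=O\Bigl(10^\nu\beta^3C^3d^4\binom{d+C-2}{C-2}\ln(CdN)\Bigr).
\]
The strategy ends with at most $C$ polytopes that cover the pool, each the convex hull of at most $K$ queried points with a common label.
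\end{theorem}
\begin{proof}
A vector $g\in Z$ with $\iota(g)>0$ represents the point $z$ with $(z,1)=g/\iota(g)$. Let $\Omega$ consist of these points and the pool, and let $\mathcal H$ be the set of labelings of $\Omega$ by heads. Subtracting $c\eps$ from each $b_c$, for small $\eps>0$, removes all ties on $\Omega$ and changes no label there. So each labeling comes from an open cell of an arrangement of at most $C^2|\Omega|$ hyperplanes in $\R^{Cd}$. Hence
\[
\ln|\mathcal H|\le Cd\ln(C^2|\Omega|+1)=O\bigl(10^\nu C^2d^2\ln(CdN)\bigr).
\]

The strategy works in rounds. In each round, let $\bar y(z)$ be a most frequent label of $z\in\Omega$ among the labelings consistent with the answers so far. Any answer that differs from $\bar y$ eliminates at least half of them. Consider the linear inequalities $f_{\bar y(z)}(z)>f_c(z)$, for $z\in\Omega$ and $c\ne\bar y(z)$, in the unknown head $f$.

If they have no solution, Helly's theorem gives at most $Cd+1$ of them with no solution. Query their points. Some answer differs from $\bar y$, since otherwise the perturbed oracle head would be a solution.

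If they have a solution $f$, apply Theorem~\ref{thm:catalogue} once for each class $a$. Take for $Y$ the lifted pool points with $\bar y=a$, and for $h_2,\dots,h_C$ the lifts of the gaps $f_a-f_c$, $c\ne a$. The resulting vectors represent at most $K$ points of $\Omega$. These points have $\bar y=a$, and their convex hull contains the pool points with $\bar y=a$. Query them all. If every answer agrees with $\bar y$, convexity of the class regions forces the whole pool, and we stop.

There are at most $1+\log_2|\mathcal H|$ rounds, each with at most $CK$ queries. \qed
\end{proof}

\begin{corollary}[Query complexity of multiclass heads]\label{cor:main}
Let $C,m\ge4$.
\begin{enumerate}
\item[(a)] For fixed $C$ and $N\ge m^{C-3}$,
\[
\Omega(m^{C-3})\le Q(N,m,C)\le O(m^{C+2}\log N).
\]
\item[(b)] There are absolute constants $c_1,c_2>0$ such that, with $B:=\binom{m+C}{C}$,
\[
\min\{N,B^{c_1}\}-1\ \le\ Q(N,m,C)\ \le\ B^{c_2}\log N.
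\]
\end{enumerate}
In particular, on a set of pairs $(m,C)$, the quantity $Q$ is bounded by a polynomial in $m$, $C$ and $\log N$ if and only if $\min\{m,C\}$ is bounded.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} gives $Q\ge\min\{N,N_0\}-1$. For fixed $C$ we have $N_0=\Theta(m^{C-3})$, and $\nu$ and $\beta$ are bounded. This proves (a).

For (b), note that $2^\nu\le\beta\le\binom{d+C}{C}\le B^2$. So every factor in Theorem~\ref{thm:upper}, apart from $\log N$, is $B^{O(1)}$. For $1\le a\le b$ we have $\ln\binom{a+b}{a}=\Theta(a\ln(1+b/a))$. Since $\lfloor m/2\rfloor-1\ge m/5$ and $C-3\ge C/4$, it follows that $\ln N_0=\Omega(\ln B)$.

Finally, $B$ is polynomial in $m$ and $C$ exactly when their minimum is bounded. In the unbounded case take $N=B$, for which $\log_2N\le m+C$. \qed
\end{proof}

If some abstention is acceptable, the pool size drops out.

\begin{corollary}[Certified coverage]\label{cor:coverage}
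Fix $C$. For every pool and every $\eps\in(0,1/2]$, a deterministic strategy reaches certified coverage at least $1-\eps$ with $O(m^{C+2}\log(m/\eps))$ queries.
\end{corollary}
\begin{proof}
Polytopes in $\R^m$ with at most $K$ vertices have VC dimension $O(m^2K\log K)$~\cite{kupavskii}. So the complements of unions of $C$ such polytopes have VC dimension polynomial in $m$. By the $\eps$-net theorem~\cite{hw}, the pool has a subset of size polynomial in $m/\eps$ that meets every such complement holding more than an $\eps$ fraction of the pool. Apply Theorem~\ref{thm:upper} to this subset. The final polytopes cover the subset, hence at least a $1-\eps$ fraction of the pool, and every point in them is forced. \qed
\end{proof}

\subsection{Margin Floor and a Nearly Linear Budget}

We now impose Assumption~\ref{ass:floor} and rescale so that $R=L=1$. Margins are then measured in units of $LR$. Each gap $f_c-f_k$ is at least $\gamma$ at $s_c$ and at most $-\gamma$ at $s_k$, so
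\begin{equation}\label{eq:grad}
\gamma\le\norm{w_c-w_k}\le1\qquad(c\ne k).
\end{equation}
Subtract $f_1$ from all logits. A head becomes a point of $\R^D$, where $D:=(C-1)(m+1)$. It has $\norm{w_c}\le1$, and also $|b_c|\le1$ because $f_c$ vanishes between $s_1$ and $s_c$. Given $\mu\in(0,1]$, set
\[
\rho:=\frac{\gamma\mu}{16},\qquad r:=\frac{\rho}{C^4},\qquad \delta:=\frac{\rho r}{5C},\qquad \eta:=\frac{\delta}{4D^2}.
\]

Algorithm~\ref{alg:cut} is a center-of-gravity method~\cite{levin,newman} that queries only on the decision boundary of the current centroid. The main point of the analysis is that agreement on this boundary implies agreement everywhere.

\begin{algorithm}[t]
\caption{Querying the Boundary of the Centroid}\label{alg:cut}
\begin{algorithmic}[1]
\State $V\gets\{f\in\R^D:\ \norm{w_c}\le2,\ |b_c|\le2,\ M_c(s_c)\ge\gamma/2\text{ for all }c\}$
\Loop
\State $\bar f\gets$ centroid of $V$
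\State Find $z$ with $\norm z\le3$ and maximizers $a,a'$ of $\bar f(z)$ such that
\Statex \qquad\quad $\max_{f\in V}|f_a(z)-f_{a'}(z)|>\delta$; if there are none, \textbf{stop}
\State Query $z$ and receive its label $c$
\State $V\gets\{f\in V:\ f_c(z)\ge f_k(z)-\eta\text{ for all }k\}$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Number of cuts]\label{lem:cuts}
Algorithm~\ref{alg:cut} stops after $O(D\log(C/\eta))$ queries, and $\mathcal F(S)\subseteq V$ throughout.
\end{lemma}
\begin{proof}
Moving a head by $\eta/5$ in $\R^D$ changes each gap by at most $\eta\le\gamma/2$ on the ball of radius $3$. So the convex body $V$ always contains the ball of radius $\eta/5$ around each head of $\mathcal F(S)$. It also lies in a ball of radius $3\sqrt C$. It therefore suffices to show that each query removes a $1/(2e)$ fraction of its volume.

For $k\in\{a,a'\}$, define $\ell_k(f):=(f_c-f_k)(z)-(\bar f_c-\bar f_k)(z)$. Since $k$ maximizes $\bar f(z)$, every surviving head has $\ell_k\ge-\eta$. The difference $\ell_{a'}(f)-\ell_a(f)$ equals $f_a(z)-f_{a'}(z)$. So one of the two functions, call it $\ell$, has $\max_V|\ell|>\delta/2$.

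As $\ell$ vanishes at the centroid, some $v\in V$ has $\ell(v)<-\delta/(2D)$. The set $V\cap\{\ell\le0\}$ has at least a $1/e$ fraction of the volume. Shrink it toward $v$ by the factor $1-1/(2D)$. The image lies in $V$ and keeps at least half of that volume. On the image $\ell<-\delta/(4D^2)=-\eta$, so it is removed. \qed
\end{proof}

\begin{lemma}[Agreement spreads from the boundary]\label{lem:spread}
When the algorithm stops, every $x$ with $\norm x\le3/2$ has a point $x'$ within distance $\rho$ and a class $a$ such that
\[
f_a(x')\ge f_k(x')-\rho\qquad\text{for all }f\in\mathcal F(S)\text{ and all }k.
\]
\end{lemma}
\begin{proof}
Call a set where three given logits of $\bar f$ are equal a \emph{ridge}. Each class is the unique maximizer of $\bar f$ at its center, so no ridge is the whole space. No ridge is a hyperplane either. Otherwise its three logits would differ by multiples of one affine function, and the middle one would never be the unique maximizer. So each ridge is empty or has dimension $m-2$.

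Consider the $C$ segments from $s_k+v$ to $x+v$, for a shift $v$. For a given segment and ridge, the shifts that bring them within distance $r$ lie in a slab of width $2r$. There are fewer than $C^4$ such slabs, so they do not cover the ball of radius $\rho$. Choose $v$ in this ball outside all of them. Put $x':=x+v$, and let $a$ maximize $\bar f(x')$. All segments lie in the ball of radius $2$.

Fix $k$ and $f\in\mathcal F(S)$. Class $k$ maximizes $\bar f$ at $s_k+v$, where its margin is at least $\gamma/2-4\rho>0$. Follow the upper envelope of $\bar f$ from there to $x'$. This gives distinct classes $k=c_0,c_1,\dots,c_j=a$. Any two consecutive ones, $c$ and $c'$, are both maximizers at some point $p$ of the segment, and $\bar f_{c'}(x')\ge\bar f_c(x')$. It suffices to prove that $h:=f_{c'}-f_c$ satisfies $h(x')\ge-\rho/C$, and then to sum along the sequence.

Let $\Pi$ be the hyperplane $\{\bar f_c=\bar f_{c'}\}$. No ridge comes within distance $r$ of $p$. So $c$ and $c'$ remain maximizers on the disc of radius $r$ around $p$ in $\Pi$, and the stopping rule gives $|h|\le\delta$ on this disc. The part of $\nabla h$ parallel to $\Pi$ thus has norm at most $\delta/r$. Let $u$ be the unit normal of $\Pi$ that points to the side where $\bar f_{c'}>\bar f_c$, and put $\lambda:=\ip{\nabla h}{u}$. For $\norm z\le2$,
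\[
|h(z)-\lambda\ip{u}{z-p}|\ \le\ 5\delta/r=\rho/C.
\]
At $z=s_{c'}$ the inner product is positive and $h\ge\gamma>\rho/C$, so $\lambda>0$. At $z=x'$ the inner product is nonnegative, so $h(x')\ge-\rho/C$. \qed
\end{proof}

\begin{theorem}[Forcing all points with a margin]\label{thm:margin}
Let Assumption~\ref{ass:floor} hold with $R=L=1$, and let $\mu\in(0,1]$. Algorithm~\ref{alg:cut} makes
\[
O\Bigl(Cm\log\frac{Cm}{\gamma\mu}\Bigr)
\]
queries, all of norm at most $3$. It forces the label of every point of the unit ball at which the oracle head has margin at least $\mu$.
\end{theorem}
\begin{proof}
The number of queries is given by Lemma~\ref{lem:cuts}. Let $\norm z\le1$, and suppose the oracle head has $M_c(z)\ge\mu$. Take any $f\in\mathcal F(S)$ and $k\ne c$, and put $h:=f_c-f_k$. Apply Lemma~\ref{lem:spread} at
\[
x:=z-\frac\mu2\,\frac{\nabla h}{\norm{\nabla h}}.
\]
The oracle head lies in $\mathcal F(S)$ and has $M_c(x')\ge\mu/2-\rho>\rho$. So the class $a$ of the lemma must be $c$. It follows that $h(x')\ge-\rho$, and hence $h(x)\ge-2\rho$. By~\eqref{eq:grad}, $h(z)\ge\gamma\mu/2-2\rho>0$. Since $k$ was arbitrary, $f$ labels $z$ with $c$. \qed
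\end{proof}

A counting argument gives the converse.

\begin{proposition}[Optimality under a margin floor]\label{prop:marginlower}
Let $R=L=1$, $\gamma\le1/(16C^2)$ and $\mu\le1/(128C^2m)$. For suitable centers, every deterministic strategy with the forcing guarantee of Theorem~\ref{thm:margin} and with queries of norm at most $3$ needs
\[
(C-1)\,m\,\log_2\frac{1}{128C^2m\mu}
\]
queries in the worst case. For unrestricted queries, the same holds with $\log_C$ in place of $\log_2$.
\end{proposition}
\begin{proof}
Write $z=(t,y)$ with $y\in\R^{m-1}$. For $1\le c<C$ and $0\le j<m$, let $\xi_{cj}$ range over the multiples of $4C\mu$ in $[0,1/(32Cm)]$. Define
\[
g_c(z):=t-\frac{c}{2C}-\xi_{c0}-2\sum_{j\ge1}(\xi_{cj}-\xi_{c0})y_j,\qquad f_c:=\frac1{2C}\sum_{k<c}g_k.
\]
On the ball of radius $3$, $g_c$ differs from $t-c/(2C)$ by less than $1/(4C)$. There we have $g_1>\dots>g_{C-1}$, the label is one plus the number of positive $g_c$, and the margin is at least $\min_c|g_c|/(2C)$. In particular, a query in this ball has at most two possible answers. Assumption~\ref{ass:floor} holds with the centers $s_c=((2c-1)/(4C),0)$.

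Consider the $m$ lines on which $y$ is zero or half of a coordinate vector. On line $j$, the function $g_c$ vanishes at $t=c/(2C)+\xi_{cj}$. Place a pool point midway between each two consecutive candidate positions of this zero. All these points have margin at least $\mu$ under every head of the family, and distinct heads label them differently. The family has at least $(128C^2m\mu)^{-(C-1)m}$ members, and each needs its own sequence of answers. \qed
\end{proof}

Thus, for $\mu\le\gamma\le1/(16C^2)$ and $\mu\le(128C^2m)^{-2}$, the optimal budget with queries of norm at most $3$ is $\Theta(Cm\log(1/\mu))$. Distant queries can save at most a factor $O(\log C)$.

\section{Conclusion}\label{sec:conclusion}

For linear heads, certified coverage can be guaranteed directly, without a proxy. On arbitrary pools the budget is logarithmic in the pool size, but its exponent in the dimension is the number of classes, up to an additive constant. With a margin floor, the points away from the decision boundary cost only a logarithmic number of queries per parameter.

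Two quantitative questions remain open. We have not located the exact exponent between $C-3$ and $C+2$. We also do not know whether the factor $\log N$ must multiply the large term, or whether $\mathrm{poly}(C,m)\log N+\binom{m+C}{C}^{O(1)}$ queries suffice.

\section*{Generative AI use disclosure}
This paper, including its proofs, was written by an AI model.

\end{document}
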